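# Autapses and incommensurate refractory periods make neural sampling with LIF neurons arbitrarily accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that conductance-based leaky integrate-and-fire (LIF) neurons with exponential synapses and independent Poisson background can sample from any Boltzmann distribution to any accuracy, with one neuron per variable. The construction uses the high-conductance state, strong autapses, and refractory periods whose inverses are rationally independent. Higher accuracy is obtained by slowing the sampler down. With $2^K$ hidden neurons, every strictly positive distribution on $K$ bits is sampled exactly, at finite parameter values. For instantaneous membranes with a tailored sparse background, and targets of bounded degree and bounded parameters, a Glauber dynamics can be simulated with polynomial slowdown.

---

Cortical neurons respond variably to identical stimuli, and one reading of this variability is that the cortex draws samples from probability distributions [1]. The theory of *neural sampling* [2] makes this reading precise. Neuron $k$ represents a binary variable $z_k$, which equals 1 while the neuron is refractory. The network should visit each state with the frequency prescribed by a target, typically a *Boltzmann distribution*

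$$p_{\rm B}(z)\propto \exp\big(\tfrac12 z^{\top}Wz+b^{\top}z\big),\qquad z\in\{0,1\}^K, \tag{1}$$

where $W$ is symmetric with zero diagonal. Intrinsically stochastic neurons with rectangular postsynaptic potentials (PSPs) achieve this if their membrane potentials equal the conditional log-odds. This is the *neural computability condition* of [2]; see [3] for a recent generalization.

LIF neurons are deterministic, and their PSPs are not rectangular. Petrovici et al. [4,5] studied them in the *high-conductance state (HCS)*, where the effective membrane time constant, the synaptic time constant and the refractory period satisfy $\tau^{\rm eff}\ll\tau^{\rm syn}\sim\tau^{\rm ref}$. They found a nearly logistic activation function and translated $W$ into synaptic weights by matching PSP areas. The method works well in simulations and on hardware [6,7], but both steps are approximations. In the HCS limit, a neuron is refractory whenever its Gaussian input is above threshold, so the activation function cannot have logistic tails. The simulations in [5] also show systematic errors, which grow with the weights and are attributed there to the PSP shape.

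Rigorous work on related spiking models establishes that stationary statistics exist and are unique [8,9]. It does not show how to make an LIF network produce a prescribed distribution.

The closest earlier approach is that of Kades and Pawlowski [10]. They combine a strong self-interaction with weak couplings, so that the Gaussian tail of the noise acts like an exponential. We borrow this scaling from them. Their units interact through their binary states, and their continuous-time argument is heuristic. Refractoriness enters as an additional source of error, and non-rectangular PSPs lie outside their mapping.

To our knowledge, it has therefore remained open whether the error of LIF sampling can be made arbitrarily small in the regime $\tau^{\rm eff}\ll\tau^{\rm syn}\sim\tau^{\rm ref}$. We show that it can, without synaptic plasticity, delays or a clock.

We use the standard *conductance-based model*, with time measured in units of $\tau^{\rm syn}$:

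$$C_{\rm m}\dot u_k=g_{\rm l}(E_{\rm l}-u_k)+I_k+g^{\rm e}_k(E^{\rm e}-u_k)+g^{\rm i}_k(E^{\rm i}-u_k). \tag{2}$$

When $u_k$ reaches the threshold $\vartheta\in(E^{\rm i},E^{\rm e})$, the neuron spikes and is clamped to $\varrho<\vartheta$ for its refractory period $r_k$. Thus $z_k(t)=1$ if and only if it spiked in $(t-r_k,t]$. All synaptic conductances decay with time constant 1.

A spike arriving at a synapse of *strength* $v$ immediately raises $g^{\rm e}$ by $v/(E^{\rm e}-\vartheta)$ if $v>0$, and $g^{\rm i}$ by $|v|/(\vartheta-E^{\rm i})$ if $v<0$. The synapse from $j$ to $k$ has strength $V_{kj}$. Each neuron also receives its own two independent Poisson trains, with strengths $+n^{-1/2}$ and $-n^{-1/2}$ and rates $n+\gamma_k\sqrt n$ and $n$, where $|\gamma_k|\le1$. Large $n$ gives the HCS. The quantity

$$\lambda_k=g_{\rm l}(\vartheta-E_{\rm l})-I_k-\gamma_k$$

is the distance of the mean input from threshold, in units of the limiting standard deviation of the background current.

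The main idea is to let the two firing modes identified in [4], bursting and quiescence, carry the value of $z_k$. A strong autapse $V_{kk}$ makes both modes long-lived. A bursting neuron $j$ then delivers a periodic input proportional to

$$\kappa_j(s)=\frac{e^{-s}}{1-e^{-r_j}},\qquad 0\le s<r_j,$$

where $s$ is the time since its last spike. This input is far from constant when $r_j\sim1$. However, the rate at which a receiving neuron changes mode is the time average of an *exponential* of its summed input, and hence the average of a product. If the periods are incommensurate, this average *factorizes* over the presynaptic neurons. The PSP shape then enters only through

$$M_j(w)=\frac1{r_j}\int_0^{r_j}e^{w\kappa_j(s)}\,ds ,$$

and it can be compensated one synapse at a time.

For $j\ne k$, define $w_{kj}$ by the *translation rule*

$$W_{kj}=\ln\frac{M_j(w_{kj})}{M_j(-w_{kj})}. \tag{3}$$

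The right-hand side is odd in $w_{kj}$ and has derivative at least $2\inf\kappa_j>0$, so there is exactly one solution. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a large parameter $\lambda$, put $\Gamma=\lambda\varphi(\lambda)$ and define $\lambda'_k$ by $\Phi(-\lambda_k')=2r_k\Gamma$. Note that $\lambda'_k/\lambda\to1$ as $\lambda\to\infty$. The network is given by

$$V_{kj}=\frac{w_{kj}}{\lambda}\quad(j\neq k),\qquad V_{kk}=(\lambda+\lambda_k')(e^{r_k}-1),\qquad \lambda_k=\lambda-\frac{b_k}{2\lambda}. \tag{4}$$

We compare it with the continuous-time Markov chain that flips $z_k$ at rate

$$q_k(z)=e^{s_kb_k/2}\prod_{j\ne k}M_j(s_kw_{kj})^{z_j},\qquad s_k=1-2z_k. \tag{5}$$

By (3), the ratio of the rates for $0\to1$ and $1\to0$ is $\exp(b_k+\sum_jW_{kj}z_j)$. The chain is therefore a Glauber dynamics, reversible with respect to $p_{\rm B}$. All distances between distributions below are in total variation.

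**Theorem 1 (one neuron per variable).** *Fix $W$, and let $1/r_1,\dots,1/r_K$ be linearly independent over $\mathbb Q$. Fix $\varepsilon>0$, a bounded set of bias vectors, and times $t_1,\dots,t_m$. For all sufficiently large $\lambda$, all $n\ge n_0(\lambda)$ and all $b$ in that set, the network (2), (4) has the following properties.*

1. *It has a unique stationary law. From every initial state, the empirical distribution of $z$ converges almost surely to the stationary distribution of $z$, which is within $\varepsilon$ of $p_{\rm B}$.*
2. *In stationarity, the law of $(z(t_1/\Gamma),\dots,z(t_m/\Gamma))$ is within $\varepsilon$ of the law of the stationary chain (5) at times $t_1,\dots,t_m$.*

Almost every choice of refractory periods satisfies the hypothesis, so they can all be taken arbitrarily close to $\tau^{\rm syn}$. Hidden neurons remove both the remaining error and the restriction to Boltzmann distributions.

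**Theorem 2 (exact sampling).** *Let $p$ be a strictly positive distribution on $\{0,1\}^K$. For any $K+2^K$ refractory periods with rationally independent inverses, there is a network (2) with autapses, finite weights and finite background rates whose unique stationary law gives $(z_1,\dots,z_K)$ exactly the distribution $p$.*

The time scale $1/\Gamma$ in Theorem 1 grows roughly like $e^{\lambda^2/2}$. A different background keeps the cost polynomial. We prove this for *instantaneous neurons*, that is, for $\tau^{\rm eff}=0$. Their input $X_k$ decays with time constant 1 and jumps by the strength of each incoming spike. They fire whenever they are not refractory and $X_k$ is at least a threshold $\lambda_k$. Simultaneous events may be processed in any order.

**Theorem 3 (polynomial slowdown).** *For every $\Delta\in\mathbb N$ there is a constant $c$ with the following property. Suppose each variable in (1) is coupled to at most $\Delta$ others, and $|W_{kj}|,|b_k|\le\Delta$. Let $T\ge1$ and $0<\varepsilon<1/2$. Then there are a factor $S\le(KT/\varepsilon)^c$ and a network of $K$ instantaneous neurons, with autapses, $r_k\in(1/2,1)$ and independent Poisson background of suitably distributed random strengths, such that the following holds. Started at rest, the network has $z(ST)$ within $\varepsilon$, in law, of the chain (5) started at $0$ and run for time $T$.*

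The rates (5) are bounded below in terms of $\Delta$, so the spectral gap of the chain is at least a constant times that of Gibbs sampling. For these targets, Theorem 3 thus gives a polynomial-time spiking sampler whenever Gibbs sampling has polynomial relaxation time.

The construction keeps the features that make spike-based sampling attractive. Marginals are read off by ignoring neurons. The weights in (4) do not depend on $b$, so evidence with log-likelihood ratio $y_k$ is entered by injecting the current $y_k/2\lambda$. Moreover, variation of the refractory period between neurons, which analog hardware cannot avoid, is what makes the compensation (3) valid.

The results also have limits. Theorem 1 gives no rate of convergence, and the required $\lambda$ may depend on $K$ and $W$. Theorem 2 is an existence statement for an exponentially large network. As in [5], transmission is instantaneous and Dale's law is not imposed. We do not claim that autapses or incommensurate periods are necessary for accurate sampling.

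## Appendix I: Ergodicity and the HCS limit

The state of a neuron consists of $u_k$, its two conductances and its remaining refractory time. Let $u_k^{\rm rest}=E_{\rm l}+I_k/g_{\rm l}$. We restrict $u_k$ to the invariant interval $[u_{\min},\vartheta)$, where $u_{\min}$ is any number below $\varrho$, $E^{\rm i}$ and all $u_k^{\rm rest}$. Put

$$X_k=g^{\rm e}_k(E^{\rm e}-\vartheta)+g^{\rm i}_k(E^{\rm i}-\vartheta)-\gamma_k,\qquad g_k^{\rm tot}=g_{\rm l}+g_k^{\rm e}+g_k^{\rm i}.$$

Without any approximation, (2) becomes

$$C_{\rm m}\dot u_k=X_k-\lambda_k+g_k^{\rm tot}(\vartheta-u_k). \tag{6}$$

**Lemma 1.** *Let $n\ge2$ and $g_{\rm l}(\vartheta-u_k^{\rm rest})>3$ for all $k$. Then the network has a unique stationary law, and time averages converge almost surely from every initial state. With the other parameters fixed, the stationary law is continuous in $\gamma\in[-1,1]^K$.*

*Proof.* We use Harris' theorem in the following form [11]. Suppose a Markov kernel $P$ and a function $G\ge0$ satisfy $PG\le aG+C_1$ with $a<1$. Suppose also that $P(x,\cdot)\ge c\mu$ on $\{G\le R\}$, for some $c>0$, some probability measure $\mu$ and some $R>2C_1/(1-a)$. Then $P$ has a unique invariant law $\pi$, and $\|P^m(x,\cdot)-\pi\|\le C(1+G(x))\rho^m$. The constants $C$ and $\rho<1$ depend only on $a,C_1,c,R$.

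Let $G$ be the sum of all synaptic conductances. Refractoriness bounds the recurrent input, so $\mathbb E\,G(t)\le e^{-t}G(0)+C_1$. Fix $R>2C_1/(1-e^{-1})$ and start in $\{G\le R\}$.

First we silence the network. During $[0,1]$, let each neuron receive no excitatory background spike and a fixed large number of inhibitory ones. This makes $X_k+\gamma_k<0$ at time 1, whatever the network does meanwhile. If no further background arrives, (6) shows that no neuron fires again, and the state approaches rest uniformly. Any neighbourhood of rest is therefore reached at a fixed time with probability bounded below.

In the next unit interval, which we relabel $[0,1]$, let each neuron receive exactly two excitatory spikes, at times $t_1<t_2$, and one inhibitory spike, at $t_3>t_2$. By hypothesis, no neuron fires. We claim that the map $(t_1,t_2,t_3)\mapsto(g^{\rm e},g^{\rm i},u)(1)$ has nonzero Jacobian.

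The value $g^{\rm i}(1)$ depends only on $t_3$, with nonzero derivative, and $\partial g^{\rm e}(1)/\partial t_i\propto e^{t_i}$ for $i=1,2$. Put

$$f(s)=(E^{\rm e}-u(s))\exp\Big(-\int_s^1g^{\rm tot}/C_{\rm m}\Big).$$

Linearizing (2) gives, up to a common positive factor,

$$\frac{\partial u(1)}{\partial t_i}= e^{t_i}\int_{t_i}^1f(s)e^{-s}ds-f(t_i),\qquad i=1,2.$$

After integration by parts, the Jacobian is a nonzero multiple of

$$e^{-t_1}\frac{\partial u(1)}{\partial t_1}-e^{-t_2}\frac{\partial u(1)}{\partial t_2}=\int_{t_1}^{t_2}f'(s)e^{-s}ds .$$

By (2), $f'$ is a positive multiple of $g_{\rm l}(E^{\rm e}-u^{\rm rest})+g^{\rm i}(E^{\rm e}-E^{\rm i})$, which is positive. This proves the claim.

Apply the inverse function theorem, with the starting state near rest as a parameter. It shows that the final law dominates a fixed multiple of Lebesgue measure on a fixed ball of non-refractory states. Harris' theorem therefore applies to the transition kernel over the whole time interval, uniformly in $\gamma$. This gives uniqueness and, by the ergodic theorem for positive Harris chains, convergence of time averages.

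Poisson processes on a bounded interval depend continuously on their rates in total variation. Hence each $P^m(x,\cdot)$ is continuous in $\gamma$, and so is the uniform limit $\pi$. ∎

As $n\to\infty$, one spike can trigger others instantaneously. The following definition avoids having to decide the order within such a cascade.

A *threshold network* consists of spike trains $N_k$ with interspike intervals at least $r_k$, and right-continuous processes $X_k$. They are adapted to a filtration in which $B$ is a standard $K$-dimensional Brownian motion, and they satisfy

$$dX_k=-X_k\,dt+\sqrt2\,dB_k+\sum_jV_{kj}\,dN_j \tag{7}$$

together with two rules.

- **(T1)** If $z_k(t)=0$, then $X_k(t)\le\lambda_k$.
- **(T2)** If $k$ spikes at $t$, then $X_k(t-)+\sum_j|V_{kj}|\ge\lambda_k$, where the sum runs over the other neurons that spike at $t$.

By an *OU process* we mean a solution of $d\xi=-\xi\,dt+\sqrt2\,dB$. Its stationary variance is 1.

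**Lemma 2.** *Fix a large $\lambda$, and consider stationary networks (2), (4) with $n\to\infty$ and bounded $b$. Along a subsequence, $b$ converges and the finite-dimensional laws of $z$ converge to those of a stationary threshold network.*

*Proof.* Extend the stationary processes to $t\in\mathbb R$ and write

$$X_k(t)=Y_k(t)+\sum_jV_{kj}\int_{(-\infty,t]}e^{-(t-s)}dN_j(s).$$

By the functional central limit theorem for Poisson processes, the background parts $Y_k$ converge to independent stationary OU processes. For the same reason, $g_k^{\rm tot}/\sqrt n$ converges locally uniformly to a positive constant. Spike trains with intervals at least $r_k$ form a compact set in the vague topology. By Skorokhod's representation, we may assume that all these objects converge almost surely along a subsequence.

The limit is stationary and satisfies (7). Independence of future noise increments from the past is preserved under weak limits, so $B$ is a Brownian motion in the joint filtration. By stationarity, fixed times are almost surely not spike times, so the finite-dimensional laws of $z$ converge.

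Suppose (T1) fails at $t$. By right-continuity, there are $\delta>0$ and a fixed interval just after $t$ on which, for large $n$, neuron $k$ is not refractory, does not spike, and has $X_k-\lambda_k\ge\delta$. By (6), however, $u_k$ reaches $\vartheta$ within time $O(n^{-1/2}\log n)$. This is a contradiction.

Finally, (6) shows that $X_k(t-)\ge\lambda_k$ at every spike for finite $n$. The limit of these values can differ from $X_k(t-)$ in the limiting network only by the strengths of other neurons' spikes that converge to the same time. This gives (T2). ∎

## Appendix II: Bursting and quiescence

In this appendix and the next, we consider threshold networks with parameters (4) as $\lambda\to\infty$. Constants may depend on $K$, $W$, the $r_k$ and a bound on $b$.

Call neuron $k$ *bursting* if $z_k=1$ and *silent* otherwise. It *switches* when $z_k$ changes. The end of a refractory period is a *check*, at which the neuron either spikes again or switches off. Let $a_j(t)$ be the time since the last spike of $j$, and define

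$$\xi_k=X_k-\sum_jV_{kj}z_j\kappa_j(a_j),\qquad H_k=\frac{b_k}2+\sum_{j\ne k}w_{kj}z_j\kappa_j(a_j).$$

The fields $H_k$ are bounded. Since $V_{kk}\kappa_k(r_k-)=\lambda+\lambda_k'$,

$$X_k-\lambda_k=\begin{cases}\xi_k-\lambda+H_k/\lambda&\text{while $k$ is silent,}\\ \xi_k+\lambda_k'+H_k/\lambda&\text{just before a check of $k$.}\end{cases} \tag{8}$$

By (T1), (T2) and (8), there is a constant $c_0$ such that a neuron can switch at $t$ only if it is *critical*. This means that it is silent with $\xi_k(t-)\ge\lambda-c_0/\lambda$, or that it is at a check with $\xi_k(t-)\le-\lambda_k'+c_0/\lambda$.

Switching on changes $\xi_k$ by $-(\lambda+\lambda_k')+O(1/\lambda)$, and switching off changes it by $\lambda+\lambda_k'+O(1/\lambda)$. If $k$ does not switch in $(s,t]$, then, whatever the other neurons do,

$$\xi_k(t)=e^{-(t-s)}\xi_k(s)+\sqrt2\int_s^te^{-(t-v)}dB_k(v)+O(1/\lambda). \tag{9}$$

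The error term vanishes if no neuron switches. Call a state *settled* if $|\xi_k|\le\lambda/2$ for all $k$, and put $C_0=3\max_ke^{r_k}$.

**Lemma 3.** *There is a constant $L>\max_k r_k$ with the following property. Suppose $|\xi_k(0)|\le C_0\lambda$ for all $k$. Let $\mathcal N$ be the event that the noise terms in (9) are at most $\sqrt\lambda$ in modulus for all $k$ and $0\le s\le t\le L$. Then $\mathbb P(\mathcal N)\to1$, and for large $\lambda$ the following hold on $\mathcal N$.*

- *(a) A neuron that switches on in $[0,L]$ does not switch again up to time $L$.*
- *(b) A neuron with $|\xi_k(0)|\le2\lambda/3$ does not switch in $(0,L]$.*
- *(c) The state at time $L$ is settled.*

*Proof.* The law of the noise terms does not depend on $\lambda$, so $\mathbb P(\mathcal N)\to1$ for any fixed $L$.

Just after switching on, $\xi_k\ge-\lambda_k'-O(1/\lambda)$. By (9), $\xi_k\ge-e^{-r_k}\lambda_k'-O(\sqrt\lambda)$ at all later checks, so the neuron is not critical there. This proves (a). Part (b) follows directly from (9).

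By (a), each neuron switches at most twice, so $|\xi_k|\le(C_0+5)\lambda$ throughout. Choose $\ell>\max_k r_k$ with $(C_0+5)e^{-\ell}\le1/4$. Once a neuron has gone for time $\ell$ without switching, (9) keeps $|\xi_k|$ below $\lambda/4+O(\sqrt\lambda)$, and it cannot switch again. All switches therefore occur by time $2\ell$, and (c) holds with $L=3\ell$. ∎

## Appendix III: The switching rates

Start from a settled state with configuration $z$. In the *frozen network*, driven by the same $B$, bursting neurons continue to spike periodically forever and silent neurons remain silent. Its variables $\hat\xi_k$ are independent OU processes, and its fields $\hat H_k$ are deterministic. The actual network agrees with it until the first switch.

For silent $k$, let $\sigma_k$ be the first time at which $\hat\xi_k\ge\lambda-\hat H_k/\lambda$. For bursting $k$, let $\sigma_k$ be the first check at which $\hat\xi_k<-\lambda_k'-\hat H_k/\lambda$, and let $U_k/\lambda$ be the amount by which this level is undershot.

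**Lemma 4.** *Uniformly over settled states and bounded $b$, the variables $\Gamma\sigma_k$ and $U_k$ converge in law to independent exponential variables. The limit of $\Gamma\sigma_k$ has rate $(1+z_k)q_k(z)$, and the limit of $U_k$ has rate 1.*

*Proof.* The neurons are independent, so we fix $k$. With probability tending to 1, $|\hat\xi_k|<0.9\lambda$ on $[0,\lambda^3]$. At time $\lambda^3$ its law is within $o(1)$ of the stationary law. We may therefore replace $\hat\xi_k$ by a stationary OU process $\xi$.

We use three known results. Pickands' theorem [12, Theorem 12.2.9] gives, for fixed $h>0$,

$$\mathbb P\big(\max_{[0,h]}\xi\ge x\big)\sim h\,x\varphi(x)\qquad(x\to\infty). \tag{10}$$

Next, let $I$ and $J$ be intervals of length at most 1, at distance at least $d>0$. The Borell–TIS inequality [13], applied to $\pm\xi(s)\pm\xi(t)$, gives for large $x$

$$\mathbb P\big(\max_I|\xi|\ge x,\ \max_J|\xi|\ge x\big)\le4\exp\Big(-\frac{(x-C)^2}{1+e^{-d}}\Big). \tag{11}$$

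For $x\sim\lambda$, this is $O(\Gamma^{1+c})$ with $c=c(d)>0$.

Finally, we use the Chen–Stein bound [14, Theorem 2]. Let events $\mathcal E_i$ have probabilities $p_i$, and give each index a neighbourhood $\mathcal D_i\ni i$. Then the family of their indicators is within $4(e_1+e_2+e_3)$ of a family of independent Poisson variables with means $p_i$, where

$$e_1=\sum_i\sum_{j\in\mathcal D_i}p_ip_j,\qquad e_2=\sum_i\sum_{j\in\mathcal D_i\setminus\{i\}}\mathbb P(\mathcal E_i\cap\mathcal E_j),\qquad e_3=\sum_i\mathbb E\big|\mathbb P(\mathcal E_i\mid \mathbf 1_{\mathcal E_j},\,j\notin\mathcal D_i)-p_i\big| .$$

*Silent neurons.* Let $\mathcal E_i$ be the event that $\xi\ge\lambda-\hat H_k/\lambda$ somewhere in $[i,i+1]$. At level $x=\lambda-y/\lambda$ with bounded $y$, the right-hand side of (10) is $h\Gamma e^y(1+o(1))$.

Apply (10) to two adjacent intervals and to their union. By inclusion–exclusion, the probability of reaching such a level in both intervals is $o(\Gamma)$. The same bound follows for any two non-overlapping intervals in a bounded window, by enlarging them until they are adjacent.

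Now divide $[i,i+1]$ into pieces of length $h$, bound $\hat H_k$ above and below on each piece, and use the Bonferroni inequalities. The variation of $\hat H_k$ on unit intervals is bounded, so the upper and lower sums differ by $O(h)$. Letting $\lambda\to\infty$ and then $h\to0$ gives, uniformly in $i$,

$$p_i=\Gamma\Big(\int_i^{i+1}e^{\hat H_k(t)}dt+o(1)\Big). \tag{12}$$

*Bursting neurons.* Fix $x\ge0$. The probability of an undershoot larger than $x/\lambda$ at a check $t$ is

$$\Phi\big(-\lambda_k'-(\hat H_k(t)+x)/\lambda\big)=2r_k\Gamma\,e^{-\hat H_k(t)-x}(1+o(1)). \tag{13}$$

With each check we associate two disjoint events: an undershoot in $(0,x/\lambda]$, and a larger one.

*Poisson approximation.* In either case, consider the $O(1/\Gamma)$ events up to time $T/\Gamma$, for fixed $T$. Call two events neighbours if their times differ by at most $\lambda^3$. Then $e_1=O(\lambda^3\Gamma)$. The estimate for adjacent intervals and (11) give $e_2=o(1)+O(\lambda^3\Gamma^c)$.

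For $e_3$, condition on the entire path outside the neighbourhood. By the Markov property, this amounts to conditioning on two Gaussian values whose correlations with the relevant part of the path are $O(e^{-\lambda^3})$. Hence $e_3=O(e^{-\lambda^3}/\Gamma)$. All three errors tend to 0.

*Averaging over phases.* The phases $a_j/r_j$ of the bursting neurons $j\ne k$ move on a torus with velocities $1/r_j$. Between consecutive checks of $k$, they advance by $r_k/r_j$. By the hypothesis on the refractory periods and Weyl's theorem [15], both the flow and the sampled sequence equidistribute, uniformly in the initial phases.

The functions $e^{\pm\hat H_k}$ are products of Riemann integrable functions of single phases. Their averages therefore converge to $e^{\pm b_k/2}\prod_{j\ne k}M_j(\pm w_{kj})^{z_j}$.

On the time scale $1/\Gamma$, (12) now yields a Poisson process of rate $q_k(z)$. Likewise, (13) yields independent Poisson processes of rates $2q_k(z)(1-e^{-x})$ and $2q_k(z)e^{-x}$ for the two kinds of undershoot. Taking the first point proves the lemma. ∎

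The factor 2 for bursting neurons is needed because, as we now show, half of all failed checks are immediately undone.

**Lemma 5.** *Let $\sigma=\min_k\sigma_k$ and $R=\sum_k(1+z_k)q_k(z)$. The following hold uniformly over settled states and bounded $b$.*

- *With probability tending to 1, the actual network does not switch before $\sigma$ and is settled at $\sigma+L$.*
- *In the limit, $\Gamma\sigma$ is exponential with rate $R$ and is independent of $z(\sigma+L)$.*
- *In the limit, $z(\sigma+L)$ is $z$ with coordinate $k$ flipped with probability $q_k(z)/R$, and is $z$ with the remaining probability.*

*Proof.* Fix $T$ and $0<h<\min_kr_k$. In the frozen network up to time $T/\Gamma$, we exclude three events.

1. *Some neuron is critical within distance $h$ of a spike of another neuron.* This has probability $O(Th)+o(1)$. For silent neurons, apply (10) around each of the $O(T/\Gamma)$ spikes. For bursting neurons, equidistribution shows that only a fraction $O(h)+o(1)$ of the checks is concerned, and each is critical with probability $O(\Gamma)$.
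2. *Two silent neurons are critical at the same time.* By independence and (10), this has probability $o(1)$.
3. *$|\hat\xi_j(\sigma_k)|>\lambda/2$ for some $j\ne k$.* This has probability $o(1)$, because $\sigma_k$ is independent of $\hat\xi_j$ and exceeds $\lambda^3$ with probability tending to 1.

Assume that none of these events occurs and that $\sigma\le T/\Gamma$. Up to and including the first switch, no other neuron spikes or switches at a time when a given neuron is critical. The sum in (T2) is then empty, and (8) shows that almost surely no switch precedes $\sigma$.

At $\sigma=\sigma_k$, neuron $k$ does switch. If it is bursting, (T2) forbids a spike. If it is silent, (T1) forces one, because an OU path exceeds a smooth boundary immediately after touching it.

Apply Lemma 3 at the stopping time $\sigma$. With probability tending to 1, no neuron other than $k$ switches in $[\sigma,\sigma+L]$, and the final state is settled. If $k$ has switched on, it stays on.

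If $k$ has switched off, no other neuron spikes in $[\sigma,\sigma+h]$. During this interval, and until $k$ fires,

$$X_k(\sigma+t)=e^{-t}\big(\lambda_k-U_k/\lambda+\beta(e^{2t}-1)\big),$$

where $\beta$ is a Brownian motion independent of the past. Substitute $e^{2t}-1=y/\lambda^2$. The neuron fires in this interval precisely when the Brownian motion $\lambda\beta(y/\lambda^2)$ reaches

$$U_k+\lambda\lambda_k\big(\sqrt{1+y/\lambda^2}-1\big),\qquad 0\le y\le\lambda^2(e^{2h}-1).$$

This boundary converges locally uniformly to $U_k+y/2$, and it is at least $U_k+cy$ throughout, for some $c>0$. The conditional probability of firing is therefore $e^{-U_k}+o(1)$.

If $k$ fires, it stays on by Lemma 3(a). Otherwise $X_k\le e^{-h}\lambda_k+O(\sqrt\lambda)$ on $[\sigma+h,\sigma+L]$, and it stays off. By Lemma 4, the switch thus persists with limiting probability

$$\int_0^\infty(1-e^{-x})e^{-x}dx=\tfrac12,$$

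independently of $\Gamma\sigma$. The claims follow from Lemma 4 on letting $\lambda\to\infty$, then $h\to0$, then $T\to\infty$. ∎

*Proof of Theorem 1.* Uniqueness and almost sure convergence follow from Lemma 1, whose hypothesis holds for large $\lambda$. By Lemma 2, it remains to prove convergence to the stationary chain for any sequence of stationary threshold networks with $\lambda\to\infty$ and convergent $b$.

In such a network, $|\xi_k(0)|\le|Y_k(0)|+(\lambda+\lambda'_k)e^{r_k}+O(1/\lambda)$, where $Y_k(0)$ is standard normal. This is at most $C_0\lambda$ with probability tending to 1. By Lemma 3 and stationarity, the state at time 0 is therefore settled with probability tending to 1.

Apply Lemma 5 repeatedly, restarting at the stopping time $\sigma+L$. Its uniformity allows us to condition on the past at each step. The limiting holding times and jumps are those of the chain (5), supplemented by steps that leave the state unchanged. The intervals $[\sigma,\sigma+L]$ have rescaled length $\Gamma L\to0$, and the limiting step times have no atoms.

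Hence, along any subsequence on which the law of $z(0)$ converges, $z(\cdot/\Gamma)$ converges in finite-dimensional law to the chain (5). The limit is stationary and the chain is irreducible, so its initial law is $p_{\rm B}$. ∎

## Appendix IV: Exact sampling from positive distributions

*Proof of Theorem 2.* We combine the construction with one hidden unit per state, used for restricted Boltzmann machines in [16], with a fixed-point argument.

Let $\mathcal Q$ be a closed ball of radius $\rho$ around $p$, in the affine space of vectors with sum 1. Take $\rho$ so small that all entries of all $p'\in\mathcal Q$ are at least some $m>0$. For $p'\in\mathcal Q$ and $y\in\{0,1\}^K$, put $c_y=\ln(2p'(y)/m-1)$. Introduce a hidden bit $h_y$ for each $y$, and consider the distribution proportional to

$$\exp\sum_yh_y\big(c_y-J\,d(z,y)\big),$$

where $d$ is the Hamming distance. Since $d(z,y)$ is affine in $z$, this is a Boltzmann distribution. Its weights do not depend on $p'$, and its biases depend continuously on $p'$. Its marginal on $z$ is proportional to

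$$\prod_y\big(1+e^{c_y-Jd(z,y)}\big)\ \longrightarrow\ 1+e^{c_z}=\frac{2p'(z)}m\qquad(J\to\infty),$$

uniformly on $\mathcal Q$. Fix $J$ so that this marginal is always within $\rho/2$ of $p'$.

Implement these distributions by (4). Choose the currents so that $g_{\rm l}(\vartheta-E_{\rm l})-I_k=\lambda$, and encode the biases in the background rates by $\gamma_k=b_k/2\lambda$. Let $F(p')$ be the stationary law of the $K$ visible bits.

Theorem 1 is uniform over bounded biases. It therefore gives finite $\lambda$ and $n$ for which $\|F(p')-p'\|\le\rho$ on all of $\mathcal Q$. Only $\gamma$ varies with $p'$, so $F$ is continuous by Lemma 1. The map $p'\mapsto p+p'-F(p')$ thus sends $\mathcal Q$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $F(p')=p$. ∎

## Appendix V: Sampling with polynomial slowdown

*Proof of Theorem 3.* In this appendix, constants depend only on $\Delta$.

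*Refractory periods.* Colour the coupling graph with at most $\Delta^2+1$ colours, so that distinct neurons at distance at most 2 have different colours. For colour $i$, take $1/r=\sqrt{P_i}/\lfloor\sqrt{P_i}\rfloor\in(1,2)$, where $P_i$ is the $i$-th prime. For each $k$, the number 1 and the ratios $r_k/r_j$, with $j$ a neighbour of $k$, are rationally independent algebraic numbers. By Liouville's inequality, for every nonzero integer vector $m$, the distance of $\sum_jm_jr_k/r_j$ from $\mathbb Z$ is at least $c|m|^{-C}$.

Sample the neighbours' phases at spacing $r_k$ over a time $L$. By the Erdős–Turán–Koksma inequality [15], their discrepancy is $O(L^{-\alpha})$ for some $\alpha>0$, uniformly in the initial phases. Define $w_{kj}$ by (3) and $H_k$ as before. The functions $e^{\pm H_k}$ are products of bounded monotone functions of single phases. By the Koksma–Hlawka inequality [15], their sampled averages in a frozen network equal the products in (5) up to $O(L^{-\alpha})$. Averaging over the sampling offset gives the same estimate for time averages.

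*The network.* Choose a constant $A$ with $|H_k|\le A-1$. For large $D$, put

$$V_{kj}=w_{kj}\quad(j\ne k),\qquad V_{kk}=2(D+A)(e^{r_k}-1),\qquad\lambda_k=D+A-b_k/2 .$$

Neuron $k$ receives background pulses of strength $D+\eta$ at rate $\delta$, and of strength $-(D+\eta)$ at rate $\delta Dr_k$. Here $\eta$ is a standard exponential variable, drawn independently for each pulse. Set $S=e^A/\delta$. With $\xi_k$ defined as before,

$$X_k-\lambda_k=\begin{cases}\xi_k-(D+A)+H_k&\text{while $k$ is silent,}\\ \xi_k+(D+A)+H_k&\text{just before a check of $k$.}\end{cases}$$

We now call a state settled if $|\xi_k|\le1/D$ for all $k$. The rest state is settled.

*One block.* Consider a time block of length $L$ that begins in a settled state. Suppose it contains exactly one pulse, which arrives at neuron $k$ at time $s$, has $\eta\le\sqrt D$, and precedes the end of the block by at least $C\log D$. The other $\xi_j$ remain $O(1)$, so only $k$ can switch. There are two ways in which it can do so.

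Suppose $k$ is silent and the pulse is excitatory. If $\eta>A-H_k(s)+1/D$, the neuron fires. Afterwards $\xi_k\ge-D-O(1)$, and this bound decays by a factor $e^{-r_k}$ before the next check, so all later checks succeed.

If instead $\eta<A-H_k(s)-1/D$ and no neighbour spikes in $[s,s+C/D]$, the neuron does not fire. Indeed, during this interval $\xi_k$ falls at a speed of order $D$ while $H_k$ changes at speed $O(1)$, and by its end $\xi_k$ has fallen by more than $2A$. The excluded times $s$ form a fraction $O(1/D)$ of the block. Integrating over $s$, the expected number of pulses that switch $k$ on is

$$\delta\int_0^Le^{H_k(s)-A}ds+O(\delta L/D)=\delta Le^{-A}\big(q_k(z)+O(D^{-1}+L^{-\alpha})\big). \tag{14}$$

Suppose $k$ is bursting and the pulse is inhibitory. The next check, at time $t$, fails precisely when $(D+\eta)e^{-(t-s)}>D+A+H_k(t)+O(1/D)$. The expected number of pulses that make this check fail is

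$$\delta Dr_k\int_0^{r_k}\exp\Big(D-\big(D+A+H_k(t)+O(1/D)\big)e^v\Big)dv=\delta r_ke^{-A-H_k(t)}\big(1+O(1/D)\big).$$

If this check succeeds, so do all later ones. If it fails and no neighbour spikes in $[t,t+C/D]$, the neuron stays silent, by the same argument as above. The excluded checks form a fraction $O(D^{-1}+L^{-\alpha})$. Summing over the checks again gives the right-hand side of (14).

In these cases, and also if there is no pulse, the block ends in a settled state. We have disregarded three events: a pulse with $\eta>\sqrt D$, a pulse too close to the end of the block, and two or more pulses. Their probabilities are $O(K\delta L/D)$, $O(KD\delta\log D)$ and $O((KD\delta L)^2)$, respectively.

Over time $\delta Le^{-A}$, the chain (5) flips $z_k$ with probability $\delta Le^{-A}q_k(z)$, up to a total error $O((K\delta L)^2)$. One block can therefore be coupled to this step of the chain so that both end in the same configuration, with the network settled, except with probability

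$$O\big(K\delta L(D^{-1}+L^{-\alpha})+KD\delta\log D+(KD\delta L)^2\big).$$

*Choice of parameters.* Summing over the $ST/L$ blocks bounds the total error by

$$O\big(KT(D^{-1}+L^{-\alpha}+L^{-1}D\log D)+K^2TD^2L\delta\big).$$

Choose $D$, then $L$, then $1/\delta$ as sufficiently large fixed powers of $KT/\varepsilon$, adjusting $\delta$ by at most a factor 2 so that $ST/L$ is an integer. The error is then at most $\varepsilon$, and $S=e^A/\delta\le(KT/\varepsilon)^c$. ∎
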